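# A single sigmoid can give an incoherent feedforward controller infinitely many elimination windows

Claude

*Autonomous unpublished manuscript*

## Abstract

An incoherent feedforward loop with Hill-type positive feedback, used to control a growing population, is known to produce four regimes as the growth rate increases: elimination, proliferation, elimination, proliferation. Four is the maximum if the associated planar system always has a globally attracting equilibrium. This note shows that there is no maximum for general sigmoidal feedback once that system oscillates. For suitable parameters, the Hill function itself gives at least six regimes, and arbitrarily $C^2$-small perturbations of it, still increasing and with one inflection point, give infinitely many. Moreover, on a range of growth rates of fixed (small) relative width, any two disjoint compact sets consist of elimination and proliferation rates, respectively, for some smooth sigmoid and parameters. In all these examples, the stated outcome holds for every positive initial state off a single ray.

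## 1 Introduction

This note asks how many times an incoherent feedforward loop (IFFL) can switch between success and failure as the population that it controls becomes more aggressive. The system is:

$$
\dot x=-ax+bu,\qquad \dot y=c\frac ux-\delta y+h(y),\qquad \dot u=(\lambda-\kappa y)u. \tag{1}
$$

Here $a,b,c,\delta,\kappa>0$, the growth rate $\lambda$ is real, and only positive solutions are considered. The autocatalytic term $h$ is a *sigmoid*: a bounded $C^2$ function on $[0,\infty)$ with $h(0)=0$ and $h'>0$ on $(0,\infty)$, such that $h''>0$ on $(0,y_0)$ and $h''<0$ on $(y_0,\infty)$ for some $y_0>0$. The standard example is the Hill function

$$
h(y)=\frac{Vy^n}{K^n+y^n},\qquad V,K>0,\quad n=2,3,\dots \tag{2}
$$

Sontag [4] studied (1)–(2) as a model in which a pathogen or tumor $u$ activates both an immune effector $y$ and its inhibitor $x$. He found that increasing $\lambda$ alone can lead to elimination of $u$, then proliferation, then elimination again, and finally proliferation. The connection with two-zone tumor tolerance is developed in [5] and reviewed in [6]. To our knowledge, no larger number of regimes has been reported for this model.

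The four regimes come from counting steady states, and that count can never give more (Section 2). One might therefore expect each further elimination window to require another bistable switch. It does not. With suitable $a,b,\delta$, every Hill function (2) gives at least six regimes (Theorem 1). A sigmoid arbitrarily $C^2$-close to it can give infinitely many (Theorem 2). There is also an absolute constant $\rho>1$ such that the outcome can be prescribed on any two disjoint compact subsets of $[\lambda_0,\rho\lambda_0]$, if we may choose the sigmoid and $a,b,\delta$ (Theorem 3).

The extra regimes occur when the fate of $u$ is decided by an average over a limit cycle. It is well known that such averages can differ from steady-state values. Self-oscillation distorts the measured current–voltage curves of tunnel diodes [7], and [1] computes the shift of the mean near a Hopf bifurcation. Our tools are also classical: averaging [3], planar dynamics [2], and Abel inversion. The point here is that the average can change sign any number of times, although $h$ has only one inflection point and the planar system has only one attractor.

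**Remark 1.1.** As observed in [4], the ratio $p=u/x$ and the output $y$ satisfy a closed system:

$$
\dot p=p(a+\lambda-\kappa y-bp),\qquad \dot y=cp-\varphi(y),\qquad \varphi(y):=\delta y-h(y). \tag{3}
$$

Call a solution of (1) *exceptional* if $(p,y)$ is constant. In all our examples, (3) has at most one positive equilibrium, so the exceptional initial states lie on one ray in $(x,y,u)$-space.

We call $\lambda$ an *elimination rate* if $u(t)\to0$ exponentially along every non-exceptional solution, and a *proliferation rate* if $u(t)\to\infty$ exponentially along every such solution. The system has *at least $N$ regimes* if there are $\lambda_1<\dots<\lambda_N$ that are alternately of the two types, with $h$ and all other parameters held fixed. □

## 2 What steady states can do

Suppose that $(p,y)$ converges to a positive equilibrium or periodic orbit $\Gamma$. Then $\ln u-\ln x$ is bounded, and $\dot x/x=bp-a$. Hence

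$$
\mu:=\lim_{t\to\infty}\frac{\ln u(t)}t=b\cdot(\text{time average of }p\text{ on }\Gamma)-a. \tag{4}
$$

The following bound is implicit in the nullcline analysis of [4].

**Proposition 2.1.** Let $h$ be a sigmoid. If, for every $\lambda>0$, system (3) has a positive equilibrium that attracts all positive solutions, then there are at most four regimes.

*Proof.* The equilibrium value $\bar y$ is the unique positive root of $\kappa y+(b/c)\varphi(y)=a+\lambda$ with $\varphi(y)>0$. It satisfies

$$
\mu=\lambda-\kappa\bar y=(b/c)\varphi(\bar y)-a.
$$

Since $\varphi''$ has one positive zero, $\varphi=ac/b$ has at most three roots. They divide $(0,\infty)$ into at most four intervals, and the sign of $\mu$ is determined by the interval containing $\bar y$.

It remains to see that these intervals are visited in order. Put $g(y)=\kappa y+(b/c)\max\{\varphi(y),0\}$. Let $I$ be a component of $\{\varphi>ac/b\}$. If $\bar y\in I$ for two values of $\lambda$, the intermediate value theorem for $g$ on $I$, together with uniqueness, gives $\bar y\in I$ for all intermediate values. There are at most two such components, so the proliferation rates form at most two intervals. (No $\lambda\le0$ is a proliferation rate, because $u$ then decreases.) One component is unbounded, so one of these intervals contains all large $\lambda$. This allows at most four regimes. ∎

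**Remark 2.2.** Suppose that $\varphi(y)=q_*:=ac/b$ has only one root $y_*$, so that steady states predict two regimes. Then periodic orbits agree with the prediction. Indeed, with $q=cp$, the derivative of $q-q_*\ln q+\kappa(y-y_*)^2/2$ is

$$
(\lambda-\kappa y_*)(q-q_*)-\frac bc(q-q_*)^2-\kappa(y-y_*)(\varphi(y)-q_*).
$$

Averaging over a periodic orbit and using (4) gives $(\lambda-\kappa y_*)\mu>0$. □

## 3 Oscillating controllers

Let $h$ be a sigmoid with inflection point $y_0$. Given positive numbers $\sigma,q_0,\varepsilon,\beta$ and a real number $\ell$, put

$$
\omega=\sqrt{\kappa q_0},\qquad \gamma=\sigma\kappa/\omega,\qquad a_0=\varepsilon\beta\omega.
$$

We choose

$$
b=ca_0/q_0,\qquad a=a_0(1+\gamma\varepsilon\ell),\qquad \lambda=\kappa(y_0+\sigma s)+a_0-a. \tag{5}
$$

Thus increasing $s$ increases $\lambda$ and changes nothing else. Below, $\gamma\varepsilon\ell$ is always small, so $a>0$. Define new variables $z,P,\tau$ and a function $\psi$ by

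$$
y=y_0+\sigma z,\quad cp=q_0(1+\gamma P),\quad \tau=\omega t,\quad
\varphi(y_0+\sigma z)=q_0\bigl(1+\gamma\varepsilon\psi(z)\bigr). \tag{6}
$$

System (3) becomes

$$
\frac{dP}{d\tau}=(1+\gamma P)(s-z-\varepsilon\beta P),\qquad \frac{dz}{d\tau}=P-\varepsilon\psi(z), \tag{7}
$$

on the forward-invariant domain $P>-1/\gamma$, $z>-y_0/\sigma$.

For small $\varepsilon$ and $\gamma$, this is nearly a harmonic oscillator centered at $z=s$. We expect it to settle at an amplitude where the average damping vanishes, and the average of $\psi$ at that amplitude should then decide the fate of $u$. Local averaging does not by itself control all initial states, so we give a global argument.

### 3.1 Analysis of the rescaled system

Fix a function

$$
\psi_0(z)=\frac{z^3}3-z+\chi_0(z),\qquad \chi_0\in C^2(\mathbb R),\quad \chi_0(0)=0,\quad |\chi_0'|,\,|\chi_0''|\le\frac18. \tag{8}
$$

By *the limit* we mean $\varepsilon\to0$, $\gamma\to0$, and $\psi\to\psi_0$ in $C^1[-20,20]$, where $\psi$ always comes from a sigmoid through (6), with $y_0>20\sigma$.

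Write $\langle\cdot\rangle$ for the mean over $\theta\in[0,2\pi]$. The average damping at amplitude $r$ is

$$
D(r)=\beta+2\langle\psi_0'(s+r\cos\theta)\sin^2\theta\rangle
=\beta+\frac2r\langle\psi_0(s+r\cos\theta)\cos\theta\rangle, \tag{9}
$$

where the second form holds for $r>0$ by integration by parts. We distinguish two cases:

- **(A)** $D(r)>0$ for all $r\ge0$. In this case put $\bar r=0$.
- **(B)** $D(0)<0$, and $D$ has exactly one positive zero $\bar r$, with $D'(\bar r)>0$.

In either case, let $M_0(s,\beta)=\langle\psi_0(s+\bar r\cos\theta)\rangle$.

**Proposition 3.1.** Let $S\subset[-2,2]\times[\frac14,1]$ be a compact set of pairs $(s,\beta)$, on all of which (A) holds or on all of which (B) holds. Sufficiently near the limit, the following is true for all $(s,\beta)\in S$. System (7) has exactly one equilibrium, and all other solutions converge to a set $\Gamma$. This set is the equilibrium in case (A) and a hyperbolic periodic orbit in case (B).

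The time average $M(s,\beta)$ of $\psi(z)$ on $\Gamma$ converges to $M_0$ uniformly on $S$. In case (B), if $S$ is a rectangle and $\psi\to\psi_0$ in $C^j[-20,20]$, then $M\to M_0$ in $C^j(S)$.

*Proof.* Since $h$ is a sigmoid, $\psi'$ decreases for $z<0$ and increases for $z>0$. Together with (8), this shows that near the limit

$$
\psi'\ge-2\ \text{ everywhere},\qquad |\psi|\le7\ \text{ on }[-3,3],\qquad z\psi(z)>0\ \text{ for }|z|\ge3.
$$

Equilibria satisfy $P=\varepsilon\psi(z)$ and $z+\varepsilon^2\beta\psi(z)=s$. The left side of the last equation is strictly increasing. So there is at most one equilibrium for any $s$, and for $|s|\le2$ there is one, with $(z,P)=(s,0)+O(\varepsilon)$.

We next confine all solutions. Let

$$
H=U(P)+\frac{(z-s)^2}2,\qquad U(P)=\frac{\gamma P-\ln(1+\gamma P)}{\gamma^2}.
$$

The function $U$ tends to infinity at both ends of $(-1/\gamma,\infty)$, and $U\to P^2/2$ on bounded sets as $\gamma\to0$. We have

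$$
\frac{dH}{d\tau}=-\varepsilon\bigl(\beta P^2+(z-s)\psi(z)\bigr).
$$

This is negative when $|z|>3$. It is also negative when $|z|\le3$ and $|P|>12$, because then $\beta P^2>36$ and $|(z-s)\psi|\le35$. On the remaining rectangle, $2H\le169+o(1)$. Thus every solution enters, and remains in, the compact set $2H\le14^2$.

Put $\xi=\operatorname{sgn}(P)\sqrt{2U(P)}$. Then $P=k\xi$, where $k$ is an analytic function of $\gamma\xi$ that equals $1$ at $0$. In the coordinates $z=s+r\cos\theta$, $\xi=-r\sin\theta$, we have $H=r^2/2$ and

$$
\begin{aligned}
\frac{dr}{d\tau}&=-\varepsilon\bigl(\beta k^2r\sin^2\theta+\psi(z)\cos\theta\bigr),\\
\frac{d\theta}{d\tau}&=k+\varepsilon\Bigl(\frac{\psi(z)\sin\theta}r-\beta k^2\sin\theta\cos\theta\Bigr).
\end{aligned} \tag{10}
$$

To exclude small periodic orbits, we use the Dulac factor $1/p$, as in [4]. After division by $1+\gamma P$, the vector field (7) has divergence

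$$
-\varepsilon\Bigl(\beta+\frac{\psi'(z)}{1+\gamma P}\Bigr).
$$

Since $D(0)=\beta+\psi_0'(s)\neq0$ on $S$, there is a fixed small $r_0>0$ such that, near the limit, this has the sign of $-D(0)$ throughout the disc $r\le2r_0$. In case (B) we also take $2r_0<\min_S\bar r$. The disc contains no periodic orbit. The Jacobian determinant at the equilibrium is $(1+\gamma P)(1+\varepsilon^2\beta\psi')>0$, so the equilibrium is a sink in case (A) and a source in case (B).

On the annulus $r_0\le r\le15$, equations (10) give $dr/d\theta=\varepsilon F(\theta,r)$, where

$$
F\to-\bigl(\beta r\sin^2\theta+\psi_0(s+r\cos\theta)\cos\theta\bigr)\quad\text{in }C^1.
$$

By (9), the mean of the limiting function is $-rD(r)/2$. The return map on $\theta=0$ is therefore $r\mapsto r+\varepsilon\Delta(r)$, with $\Delta\to-\pi rD(r)$ in $C^1[\frac32r_0,14]$, uniformly on $S$.

Any periodic orbit has a point with $r>2r_0$, and $r$ changes by $O(\varepsilon)$ in one revolution. The orbit thus meets this transversal segment, and by planarity it does so at a zero of $\Delta$. Hence there is no periodic orbit in case (A). In case (B) there is exactly one. It is hyperbolic, and its radius $r(\theta)$ converges uniformly to $\bar r$.

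An omega limit set that contains a sink equals that sink, and a source belongs to the omega limit set of no other solution. The Poincaré–Bendixson Theorem now gives convergence to $\Gamma$.

In case (A), clearly $M\to\psi_0(s)$. In case (B),

$$
M=\frac{\langle\psi(z)\,T\rangle}{\langle T\rangle},\qquad T:=\frac{d\tau}{d\theta}\to1, \tag{11}
$$

evaluated along $\Gamma$, so $M\to M_0$. If $\psi\to\psi_0$ in $C^j$, then $F$, $T$ and $\Delta$ converge in $C^j$, jointly with the parameters $(s,\beta)$. The implicit function theorem for $\Delta=0$ gives $C^j$ convergence of $r(\theta)$, and then of $M$. ∎

The time average of $P$ on $\Gamma$ is $\varepsilon M$, by (7). Substituting into (4) gives the following.

**Corollary 3.2.** In the situation of Proposition 3.1, every non-exceptional solution of (1) has growth exponent $\mu=a_0\gamma\varepsilon(M-\ell)$. Thus $\lambda$ is an elimination rate if $M<\ell$, and a proliferation rate if $M>\ell$. □

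### 3.2 Six regimes with a Hill function

For the cubic $\psi_0=z^3/3-z$, we have

$$
D(r)=\beta-1+s^2+\frac{r^2}4,\qquad \langle\psi_0(s+r\cos\theta)\rangle=\frac{s^3}3-s+\frac{sr^2}2. \tag{12}
$$

Consequently,

$$
M_0=\begin{cases}\frac13s^3-s&\text{if }s^2>1-\beta\quad\text{(case A)},\\[2pt]
(1-2\beta)s-\frac53s^3&\text{if }s^2<1-\beta\quad\text{(case B)}.\end{cases} \tag{13}
$$

For $\beta<1/2$, oscillation reverses the slope at $s=0$. This creates two additional regimes.

**Theorem 1.** *For every Hill function (2) and all $c,\kappa>0$, there are $a,b,\delta>0$ for which system (1) has at least six regimes.*

*Proof.* The second derivative

$$
h''(y)=VnK^ny^{n-2}\,\frac{(n-1)K^n-(n+1)y^n}{(K^n+y^n)^3}
$$

has a simple zero at $y_0$, so $A:=-h'''(y_0)/2>0$. For small $\sigma>0$, choose

$$
\delta=h'(y_0)-A\sigma^2,\qquad q_0=\varphi(y_0),\qquad \varepsilon=A\sigma^2/\omega. \tag{14}
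$$

As $\sigma\to0$, $q_0$ tends to $y_0h'(y_0)-h(y_0)$, which is positive by strict convexity on $[0,y_0]$. Hence $\varepsilon,\gamma\to0$. Since $q_0\gamma\varepsilon=A\sigma^3$, Taylor's formula gives

$$
\psi(z)=\frac{\varphi(y_0+\sigma z)-\varphi(y_0)}{A\sigma^3}=\frac{z^3}3-z+O(\sigma)
$$

in $C^j[-20,20]$, for every $j$.

Take $\beta=1/4$ and $\ell=0$. By (13):

| $s$ | $-2$ | $-1$ | $-1/2$ | $1/2$ | $1$ | $2$ |
|---|---|---|---|---|---|---|
| case | A | A | B | B | A | A |
| $M_0$ | $-2/3$ | $2/3$ | $-1/24$ | $1/24$ | $-2/3$ | $2/3$ |

For small $\sigma$, the values of $M$ have these alternating signs, and Corollary 3.2 applies. ∎

At $s=\pm1/2$, the unique equilibrium predicts the wrong outcome for every non-exceptional solution, since $\psi_0(\pm1/2)=\mp11/24$. So the convergence hypothesis in the criterion of [4, Section 4.2] cannot be replaced by uniqueness of the equilibrium.

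## 4 Perturbing the Hill function

We keep the choices (14), and now work near $(s,\beta)=(0,1/2)$. At that point $\bar r=\sqrt2$, and $M_0$ has a triple zero in $s$. The idea is to modify $h$ just beyond the largest value of $y$ reached by the cycle. As $\lambda$ increases, the cycle enters the modified region. Because it moves slowly in $y$ at its turning point, even a $C^2$-small modification can outweigh the triple zero.

Let $z_s(\theta)=s+r(\theta)\cos\theta$ be the $z$-coordinate of the cycle for the Hill function. Replace $\psi$ by $\psi+\chi$, still coming from a sigmoid with inflection point $y_0$, and keep all parameters fixed. Tildes will denote the perturbed quantities.

**Lemma 4.1.** Let $\vartheta>0$. If $\sigma$, $|s|$, $|\beta-1/2|$ and $\|\chi\|_{C^1}$ are sufficiently small, then

$$
\bigl|\widetilde M-M-\langle\chi(z_s)\rangle\bigr|\le\vartheta\,\langle|\chi(z_s)|\rangle .
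$$

*Proof.* In this proof, $o(1)$ denotes a term that tends to zero uniformly with the four listed quantities. Let $N=\langle|\chi(z_s)|\rangle$ and $e(\theta)=\tilde r(\theta)-r(\theta)$. Both radii converge uniformly to $\sqrt2$. Subtracting their equations gives

$$
\frac{de}{d\theta}=\varepsilon(\alpha e+f),
$$

where

$$
\alpha=\int_0^1\partial_r\widetilde F(\theta,r+te)\,dt,\qquad f=(\widetilde F-F)(\theta,r).
$$

By (10), $f=O(|\chi(z_s)|)$ pointwise. The function $\alpha$ is bounded, and $\langle\alpha\rangle\to-\bar rD'(\bar r)/2=-1/2$.

The differential equation gives $e(\theta)-e(0)=O(\varepsilon(\|e\|_\infty+N))$. Periodicity gives $\langle\alpha e\rangle=-\langle f\rangle=O(N)$. Together these imply

$$
\|e\|_\infty=O(N),\qquad e(\theta)=e(0)+O(\varepsilon N).
$$

We now compare the two averages (11). By (10), the weights satisfy

$$
\langle|\widetilde T-T|\rangle=O\bigl((\gamma+\varepsilon)\|e\|_\infty+\varepsilon N\bigr)=o(1)N.
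$$

Since $\psi_0'(\sqrt2\cos\theta)=\cos2\theta$, the integrands differ by

$$
(\psi+\chi)(\tilde z_s)-\psi(z_s)=\chi(z_s)+\bigl(\cos2\theta+o(1)\bigr)e(\theta)\cos\theta.
$$

Finally, $T=1+o(1)$ and $\langle\cos2\theta\cos\theta\rangle=0$. Hence $\widetilde M-M=\langle\chi(z_s)\rangle+o(1)N$. ∎

**Theorem 2.** *For every Hill function $h$ as in (2) and all $c,\kappa>0$, there are $a,b,\delta,\lambda_*>0$ with the following property. For every $\eta>0$, there is a sigmoid $\tilde h$ such that:*

1. *$\tilde h=h$ outside an interval of length $\eta$, and $\|\tilde h-h\|_{C^2}<\eta$;*
2. *system (1), with $\tilde h$ in place of $h$, has a sequence of growth rates decreasing to $\lambda_*$ that are alternately elimination and proliferation rates.*

*Each of these rates lies in an open interval of rates of the same type.*

*Proof.* We first locate an exact triple zero for the Hill system. By (13), the map

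$$
(s,\beta)\mapsto(\partial_sM_0,\partial_s^2M_0)=(1-2\beta-5s^2,\,-10s)
$$

has a nondegenerate zero at $(0,1/2)$. Proposition 3.1 gives $M\to M_0$ in $C^3$ on a rectangle around that point. For small $\sigma$, there is therefore a point $(s_*,\beta_*)$ at which $\partial_sM=\partial_s^2M=0$, and this point tends to $(0,1/2)$ as $\sigma\to0$.

Take $\beta=\beta_*$ and $\ell=M(s_*,\beta_*)$. The choice of $\ell$ does not affect (7). Then

$$
M-\ell=O(|s-s_*|^3). \tag{15}
$$

Let $\lambda_*$ correspond to $s_*$ in (5). It tends to $\kappa y_0>0$ as $\sigma\to0$.

By the proof of Proposition 3.1, $z_s(\theta)$ is $C^2$-close to $s+2\sqrt{1-\beta-s^2}\cos\theta$. So, for $s$ near $s_*$, it attains its maximum $Z(s)$ at a unique point, which is nondegenerate. Also, $Z_*:=Z(s_*)\to\sqrt2$ and $Z'(s_*)\to1$ as $\sigma\to0$.

With $B$ denoting Euler's beta function, put

$$
B_0=B(13/4,\,1/2),\qquad B_1=B(13/4+i,\,1/2)\ne0.
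$$

We now fix $\sigma$ so small that $\lambda_*$, $Z_*$ and $Z'(s_*)$ are positive, and that Lemma 4.1 applies near $s_*$ with $\vartheta=|B_1|/(2B_0)$. This fixes $a,b,\delta$.

Define $\chi(z)=0$ for $z\le Z_*$, and

$$
\chi(Z_*+v)=\nu\,\zeta(v)\,v^{9/4}\sin(\ln v)\qquad(v>0).
$$

Here $\nu>0$, and $\zeta$ is a smooth cutoff that equals $1$ near $0$ and vanishes for $v\ge\eta/\sigma$. The function $\chi$ is $C^2$, with second derivative $O(v^{1/4})$ at $v=0$. It corresponds to

$$
\tilde h(y)=h(y)-A\sigma^3\chi\bigl((y-y_0)/\sigma\bigr).
$$

The modification is supported in a compact subset of $(y_0,\infty)$, where $h'>0$ and $h''<0$. Fix $\nu$ so small that $\tilde h$ is a sigmoid, assertion 1 holds, and Proposition 3.1 and Lemma 4.1 apply.

Let $s\downarrow s_*$, and put $X=Z(s)-Z_*$, which is comparable to $s-s_*$. The set where $z_s>Z_*$ is an arc shrinking to the maximum point. On each half of this arc,

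$$
|dz_s/d\theta|=(C_1+o(1))\sqrt{Z(s)-z_s}
$$

for a constant $C_1>0$. We change variables from $\theta$ to $v=z_s-Z_*$ and use

$$
\int_0^Xv^{9/4+i}(X-v)^{-1/2}\,dv=B_1X^{11/4+i}.
$$

This gives, with the same constant $C>0$ in both formulas,

$$
\begin{aligned}
\langle\chi(z_s)\rangle&=CX^{11/4}\bigl(\operatorname{Im}(B_1X^i)+o(1)\bigr),\\
\langle|\chi(z_s)|\rangle&\le CX^{11/4}\bigl(B_0+o(1)\bigr).
\end{aligned}
$$

Since $11/4<3$, Lemma 4.1 and (15) imply

$$
\left|\frac{\widetilde M-\ell}{CX^{11/4}}-\operatorname{Im}(B_1X^i)\right|\le\frac{|B_1|}2+o(1).
$$

Along a geometric sequence $X\downarrow0$, the quantity $\operatorname{Im}(B_1X^i)$ is alternately $|B_1|$ and $-|B_1|$. So $\widetilde M-\ell$ eventually alternates in sign along that sequence. Corollary 3.2 and the continuity of $\widetilde M$ finish the proof. ∎

**Remark 4.2.** In this construction, $C^2$ cannot be replaced by $C^3$. If $\sigma$ and $\|\chi\|_{C^3}$ are small, Proposition 3.1 shows that $\partial_s^3\widetilde M$ is close to $-10$ near $s_*$. There are then at most three switches near $\lambda_*$. □

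## 5 Prescribing the pattern

The windows in Theorem 2 shrink geometrically. If we do not insist on staying near a Hill function, finitely many windows can be placed anywhere in a range that does not depend on their number.

### 5.1 Designing the averaged response

In this section $\beta=1/2$. For every $\chi_0$ as in (8), case (B) holds when $|s|\le1/2$. Indeed, $\chi_0$ changes $D$ and $D'$ by at most $1/8$. By (12), it follows that $D\le-1/16$ for $r\le1/2$, and $D'\ge1/8$ for $r\ge1/2$.

**Lemma 5.1.** There is an absolute constant $s_1\in(0,1/2]$ with the following property. Let $m$ be a real polynomial divisible by $s^3$. For all sufficiently small $\nu>0$, there is a $\chi_0$ as in (8), vanishing on $(-\infty,\sqrt2]$, such that $M_0(s,1/2)=\nu m(s)$ on $[0,s_1]$.

*Proof.* We parametrize the cycles by their maximum value $s+r=\sqrt2+X$, and write

$$
r=\sqrt2+e(X),\qquad s=X-e(X).
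$$

For small $v\ge0$, we look for $\chi_0$ in the form of an Abel integral:

$$
\chi_0(\sqrt2+v)=\int_0^v\frac{w'(t)}{\sqrt{v-t}}\,dt,\qquad w(0)=0. \tag{16}
$$

The unknowns are the functions $w$ and $e$.

For $j=0,1$, let $L_j=\langle\chi_0(s+r\cos\theta)\cos^j\theta\rangle$ and $g_j(d,r)=(1-d/r)^j(2r-d)^{-1/2}$. The substitution $X-v=r(1-\cos\theta)$ gives

$$
L_j=\frac1\pi\int_0^X\chi_0(\sqrt2+v)\,\frac{g_j(X-v,r)}{\sqrt{X-v}}\,dv.
$$

Insert (16), exchange the integrals, and integrate by parts. The result is

$$
L_j=\frac{w(X)}{\sqrt{2r}}+\int_0^X\partial_dG_j(X-t,r)\,w(t)\,dt, \tag{17}
$$

where

$$
G_j(d,r)=\frac1\pi\int_0^1\frac{g_j(\alpha d,r)}{\sqrt{\alpha(1-\alpha)}}\,d\alpha
$$

is analytic near $(0,\sqrt2)$. By (9) and (12), the requirements $D(r)=0$ and $M_0=\nu m(s)$ become

$$
s^2+\frac e{\sqrt2}+\frac{e^2}4+\frac2rL_1=0, \tag{18}
$$

$$
s\Bigl(\frac{s^2}3+\sqrt2\,e+\frac{e^2}2\Bigr)+L_0=\nu m(s). \tag{19}
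$$

We solve (18)–(19), with $L_j$ defined by (17), by contraction. Use the space of pairs $(w,e)$ of bounded holomorphic functions on $|X|<X_0$ that vanish at $0$ and are real on the real axis, with the sup norm. The equations have the form $Q(w,e)=R(w,e)$, where

$$
Q(w,e)=\bigl(e/\sqrt2+2^{-1/4}w,\ 2^{-3/4}w\bigr)
$$

is a constant invertible linear map.

Apart from $\nu m(s)$, each term of $R$ either is of order at least two in $(X,w,e)$ or contains an integral of $w$ over a segment of length at most $X_0$. Hence $\|R(0,0)\|=O(X_0^2)+O_m(\nu)$, and $R$ has Lipschitz constant $O(X_0)+O_m(\nu)$ on the ball of radius $X_0$. Only the terms marked $O_m$ depend on $m$. Fix a small absolute constant $X_0\le1/2$, and then take $\nu$ small. The map $Q^{-1}R$ is a contraction of this ball into itself, so it has a fixed point $(w,e)$.

Initially we know that $w,e,s=O(X)$ as $X\to0$. Equation (19) then gives $w=O(X^2)$, and (18) gives $e=O(X^2)$. A second use of (19) gives $w=O(X^3)$. By the Schwarz lemma and Cauchy's estimates,

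$$
|e(X)|\le X^2/X_0,\qquad |w'''(X)|\le C_2\qquad(0\le X\le X_0/2),
$$

where $C_2$ is an absolute constant.

Since $w'(0)=w''(0)=0$, we may differentiate (16) twice to obtain

$$
|\chi_0''(\sqrt2+v)|=\left|\int_0^v\frac{w'''(t)}{\sqrt{v-t}}\,dt\right|\le2C_2\sqrt v.
$$

In particular, the extension of $\chi_0$ by zero to the left is $C^2$. Fix an absolute constant $X_1\in(0,X_0/2]$ with $2C_2\sqrt{X_1}\le1/8$. Use (16) for $v\le X_1$. Continue $\chi_0$ by letting its second derivative go linearly to zero on $X_1\le v\le2X_1$ and remain zero afterwards. Then (8) holds.

For $0\le X\le X_1$, the averages $L_j$ involve only values $v\le X_1$, so (17) remains valid. Also, $X/2\le s\le3X/2\le1/2$. Thus (18) says that $r=\bar r$, and (19) says that $M_0=\nu m(s)$. The values of $s$ cover $[0,s_1]$, where $s_1=X_1/2$. ∎

### 5.2 Realization by a sigmoid

**Theorem 3.** *There is an absolute constant $\rho>1$ with the following property. Let $c,\kappa,\lambda_0>0$, and let $\Lambda_-,\Lambda_+$ be disjoint compact subsets of $[\lambda_0,\rho\lambda_0]$. Then there are a $C^\infty$ sigmoid $h$ and constants $a,b,\delta>0$ such that every $\lambda\in\Lambda_-$ is an elimination rate of (1), and every $\lambda\in\Lambda_+$ is a proliferation rate.*

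*Proof.* Let $\rho=(21+s_1)/(21+s_1/2)$. Define $\sigma$ by $\kappa\sigma(21+s_1/2)=\lambda_0$, and take $y_0=21\sigma$, $\beta=1/2$ and $\ell=0$. Then (5) reads $\lambda=\kappa\sigma(21+s)$, which maps $[s_1/2,s_1]$ onto $[\lambda_0,\rho\lambda_0]$.

By the Weierstrass theorem, some polynomial is negative on the preimage of $\Lambda_-$ and positive on the preimage of $\Lambda_+$. Multiply it by $s^3$ and apply Lemma 5.1. This gives a $\chi_0$ for which $M_0$ has the desired signs.

Next, mollify $\chi_0$ on a sufficiently short scale. This preserves (8), the vanishing of $\chi_0$ on $(-\infty,1]$, and the signs of $M_0$ on the two compact sets. Now $\psi_0$ is smooth, and $\psi_0''=2z+\chi_0''$ has the sign of $z$.

It remains to obtain $\psi_0$ from a sigmoid. Take $\varepsilon$ small and $q_0$ large, so that $\gamma=\sigma\sqrt{\kappa/q_0}$ is also small. Define $\varphi$ on $[\sigma,41\sigma]$ by (6), with $\psi=\psi_0$. Since $\gamma\varepsilon$ is small, $\varphi(\sigma)>\sigma\varphi'(\sigma)$. Choose $\delta$ so large that $h=\delta y-\varphi$ and $h'$ are positive on this interval. Then $h''$ has the sign of $y_0-y$ there, and

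$$
0<h(\sigma)<\sigma h'(\sigma).
$$

Extend $h''$ to a smooth positive function on $[0,\sigma]$ such that

$$
\int_0^\sigma y\,h''(y)\,dy=\sigma h'(\sigma)-h(\sigma),\qquad \int_0^\sigma h''(y)\,dy<h'(\sigma).
$$

The preceding inequalities allow this, by concentrating the mass near $\sigma$. The resulting extension has $h(0)=0$ and $h'>0$. To the right of $41\sigma$, extend $h'$ as a smooth, positive, integrable function with negative derivative.

Now $h$ is a smooth sigmoid, and $\psi=\psi_0$ on $[-20,20]$. As $\varepsilon$ and $\gamma$ can be taken arbitrarily small, Proposition 3.1 and Corollary 3.2 give the result. ∎

For example, for every $N$, one controller has alternating outcomes on $N$ equally spaced intervals that fill 99% of $[\lambda_0,\rho\lambda_0]$. The new windows are nevertheless narrow compared with those in [4], and the growth exponents are small. In Theorem 1, the six rates span an interval of length $4\kappa\sigma$, and their exponents are of order $\sigma^5$. The constant $\rho$ given by our proof is close to $1$. We do not know how large $\rho$ can be, or whether the unperturbed Hill model can have more than six regimes.

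## References

[1] W. H. Nesse and C. J. Hutchinson. Mean values at Hopf points and oscillation-induced gain modulation. arXiv:2510.03593, 2025.

[2] L. Perko. *Differential Equations and Dynamical Systems*, 3rd ed. Springer, 2001.

[3] J. A. Sanders, F. Verhulst, and J. Murdock. *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed. Springer, 2007.

[4] E. D. Sontag. A remark on incoherent feedforward circuits as change detectors and feedback controllers. arXiv:1602.00162, 2016.

[5] E. D. Sontag. A dynamic model of immune responses to antigen presentation predicts different regions of tumor or pathogen elimination. *Cell Systems*, 4:231–241, 2017.

[6] E. D. Sontag. Dynamic response phenotypes and model discrimination in systems and synthetic biology. arXiv:2512.24945.

[7] L. Wang, J. M. L. Figueiredo, C. N. Ironside, and E. Wasige. DC characterization of tunnel diodes under stable non-oscillatory circuit conditions. *IEEE Transactions on Electron Devices*, 58:343–347, 2011.
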